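# Newton's method on spaces with a convergence structure in the critical case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Meyer and of Argyros and Hilout on Newton's method require an order convex majorant $L$ with $L(a)\le a$ and $L'(a)^na\to0$. We show that the second hypothesis can be dropped for all convergence structures on a Banach space $\mathcal X$ if and only if $\mathcal X$ contains no copy of $c_0$. For a fixed $L$, the method converges for every majorized operator exactly when the iterates $L^n(0)$ stay in $[0,a]$ and converge. If $L$ acts on $\mathbb R^N$, $L(a)\le a$, and $L'$ has increasing differences, we prove an explicit error bound of order $2^{-n/2^{N-1}}$. If such an $L$ is also $C^3$ and critical, the worst-case error has exact order $2^{-n/2^{\kappa-1}}$, where $\kappa$ is the length of the longest chain of critical classes.

**Keywords:** Newton's method; Banach space; Convergence structure; Majorant; Singular solution

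## 1. Introduction

This paper deals with the approximation of a solution of

$$F(x)=0 \tag{1.1}$$

in a Banach space $\mathcal X$ by Newton's method (NM). In systems of integral equations, and in the equations for termination probabilities of stochastic models, the size of the unknown is best measured by a vector. One then compares $I-F$ with a majorant $L$ acting on an ordered Banach space.

Meyer's convergence structures [12] make this comparison precise, and cover both Kantorovich-type and monotone theorems. Argyros and Hilout [3, Theorem 3.1] sharpened his estimates with a center majorant $L_0$. Both results need a point $a\ge0$ with

$$L(a)\le a, \tag{1.2}$$

$$L'(a)^na\to0, \tag{1.3}$$

and [3, Remark 3.9] asks whether these conditions can be weakened. Condition (1.3) excludes the *critical case*, in which $L'$ has spectral radius one at the least fixed point of $L$. It even excludes equality in the Kantorovich hypothesis. To our knowledge, the related results in this framework, such as [1,2], retain a contraction condition of this kind.

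We obtain three improvements.

1. Under (1.2), condition (1.3) is unnecessary if $L^n(0)$ converges or if $\mathcal X$ contains no copy of $c_0$ (Theorem 3.1). Neither alternative can be weakened, in the sense of Theorem 3.4.
2. Suppose also that $L$ acts on $\mathbb R^N$ and that $L'$ has increasing differences, as it does for power series with nonnegative coefficients. Then $2^{N-1}(j+\log_2(5K))$ steps give $j$ correct bits relative to the least fixed point of $L$, with an explicit constant $K$ (Theorem 4.3).
3. For critical $C^3$ majorants of this kind, we find the exact order of the worst-case error (Theorem 4.4).

Cone-valued majorants also appear in [6,11], and the monotone iteration in [8,15]. When bounded increasing sequences converge, the removal of (1.3) is close to those arguments. The new points in item 1 are the exact criterion and the role of $c_0$.

The closest work on rates concerns $F=I-L$ with $L$ a positive polynomial system. Esparza, Kiefer and Luttenberger [8] proved that $N2^N$ steps per bit suffice after a nonexplicit threshold, and that $2^{N-1}$ may be needed. Stewart, Etessami and Yannakakis [14] gave explicit bounds for a rounded variant that treats the strongly connected components one at a time. Theorem 4.3 closes the gap in [8] and gives an explicit threshold for (NM) itself. Theorem 4.4 determines the rate of each critical system.

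Section 2 collects the definitions. Section 3 treats convergence and Section 4 treats rates. Section 5 contains the scalar case and examples, including a system of Chandrasekhar type.

## 2. Preliminaries

We recall the setting of [3,12].

**Definition 2.1.** A *convergence structure* $(\mathcal X,\mathcal V,\mathcal W)$ consists of:

1. a real Banach space $\mathcal X$;
2. a real Banach space $\mathcal V$ ordered by a closed convex cone $\mathcal C$, on which the norm is monotone;
3. a closed convex cone $\mathcal W$ with $\{0\}\times\mathcal C\subset\mathcal W\subset\mathcal X\times\mathcal C$.

We write $x\preceq p$ for $(x,p)\in\mathcal W$. Whenever $\{p:x\preceq p\}$ is nonempty, it must have a least element $|x|$, and $\|x\|\le\|\,|x|\,\|$. (The infimum defining $|x|$ is thus attained, as in the proofs of [3].)

Relations $x\preceq p$ can be added, integrated and passed to the limit, and their right sides can be enlarged. Put $U(a)=\{x:x\preceq a\}$. For a bounded operator $A$ on $\mathcal X$ and a positive bounded operator $P$ on $\mathcal V$, we write $A\preceq P$ if $x\preceq p$ implies $Ax\preceq Pp$. We set $A^\star y=\sum_{k\ge0}(I-A)^ky$ when the series converges. Then (NM) is

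$$x_0=0,\qquad x_{n+1}=x_n+F'(x_n)^\star(-F(x_n)). \tag{2.1}$$

**Example 2.2.** (a) For $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ and $\mathcal V=\mathbb R^N$ with maximum norms, let $x\preceq p$ mean $\|x_i\|\le p_i$ for all $i$.

(b) In the *monotone structure*, $\mathcal X=\mathcal V$ and $x\preceq p$ means $0\le x\le p$.

**Definition 2.3.** A *majorant on* $[0,a]$ is a map $L$ of class $C^1$ near $[0,a]\subset\mathcal V$, with values in $\mathcal V$, such that $L(0)\ge0$ and $0\le L'(p)\le L'(q)$ for $0\le p\le q\le a$.

Let $F$ be $C^1$ near $U(a)$ and put $G=I-F$. We say that $L$ *majorizes* $F$ if $G(0)\preceq L(0)$, $G'(0)\preceq L'(0)$, and

$$G'(x+y)-G'(x)\preceq L'(|x|+|y|)-L'(|x|)\quad\text{whenever } |x|+|y|\le a. \tag{2.2}$$

A *center majorant* is a majorant $L_0$ with $L_0'\le L'$ and $G'(x)\preceq L_0'(|x|)$ on $U(a)$.

These properties follow from hypotheses (3.2)–(3.5) of [3]. By (2.2), $L_0=L$ is always allowed. In the monotone structure, $L$ majorizes $I-L$. We write

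$$R(p,h)=L(p+h)-L(p)-L'(p)h=\int_0^1\big(L'(p+sh)-L'(p)\big)h\,ds\ge0 .$$

**Lemma 2.4.** *Let $L$ majorize $F$, and let $x\preceq p$, $y\preceq h$, $p+h\le a$. Then*

(a) $G(x+y)-G(x)\preceq L(p+h)-L(p)$;

(b) $G(x+y)-G(x)-G'(x)y\preceq R(|x|,h)\le L(p+h)-L(p)-L'(|x|)h$.

**Proof.** Integrate over $s\in[0,1]$ the relations $G'(x+sy)y\preceq L'(p+sh)h$ and $(G'(x+sy)-G'(x))y\preceq(L'(|x|+sh)-L'(|x|))h$. The last inequality in (b) holds because $L'$ is increasing. ∎

**Lemma 2.5.** *Let $z_{k+1}-z_k\preceq p_{k+1}-p_k$ and $0\le p_k\le a$ for all $k$. If $\{p_k\}$ converges, or if $\mathcal X$ has no subspace isomorphic to $c_0$, then $\{z_k\}$ converges.*

**Proof.** In the first case, $\|z_j-z_k\|\le\|p_j-p_k\|$. In the second, every finite subsum of $\sum(z_{k+1}-z_k)$ lies in $U(a)$, so it has norm at most $\|a\|$. The series is therefore weakly unconditionally Cauchy. By the Bessaga–Pełczyński theorem [5], every such series converges in a Banach space that contains no copy of $c_0$. ∎

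For the error rates we shall assume that $L'$ has *increasing differences*:

$$L'(p+h)-L'(p)\le L'(q+h)-L'(q)\qquad(0\le p\le q,\ h\ge0,\ q+h\le a). \tag{2.3}$$

Then $s\mapsto L'(p+sh)$ is continuous and midpoint convex, hence convex. The integral formula shows that $R$ is increasing in both arguments and that, for $0\le\theta\le1$,

$$R(p,\theta h)\le\theta^2R(p,h),\qquad R(p,h)\le\tfrac12\big(L'(p+h)-L'(p)\big)h. \tag{2.4}$$

## 3. Semilocal convergence analysis of (NM)

**Theorem 3.1.** *Let $L$ majorize $F$ on $[0,a]$, let $L_0$ be a center majorant, and let $L(a)\le a$. Assume one of the following:*

(i) *the limit $b=\lim_kL^k(0)$ exists;*

(ii) *$\mathcal X$ has no subspace isomorphic to $c_0$.*

*Then (NM) is well defined, stays in $U(a)$, and converges to a zero $x^\star\in U(a)$ of $F$. The sequence*

$$d_0=0,\qquad d_{n+1}=L(d_n)+L_0'(|x_n|)\,|x_{n+1}-x_n|$$

*satisfies*

$$L^n(0)\le d_n\le a,\qquad |x_{n+1}-x_n|\le d_{n+1}-d_n,\qquad |x^\star-x_n|\le a-d_n. \tag{3.1}$$

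*Under* (i), *we may replace $a$ by $b$ in* (3.1). *Moreover, $x^\star$ is then the only zero in $U(p)$ for every $p\in[0,a]$ with $L^k(p)\to b$, in particular in $U(b)$.*

**Remark 3.2.** (a) We have $L^k(0)\le L^{k+j}(0)\le L^k(a)$ and $L^k(a)-L^k(0)\le L'(a)^ka$. So (1.3) implies (i) and $L^k(a)\to b$, and Theorem 3.1 contains [3, Theorem 3.1]. The hypotheses of [3, Theorem 4.3] include (1.2) and (1.3) at the point $\eta$ used there, so its convergence assertion is covered too.

(b) Condition (i) is automatic if order bounded increasing sequences in $\mathcal V$ converge, as in $\mathbb R^N$ or in Lebesgue spaces with finite exponent. It is also automatic if $L([0,a])$ is relatively compact. Condition (ii) holds in every reflexive space, whatever $\mathcal V$ is.

Call $(x,d)$ *admissible* if $x\preceq d\le a$ and $-F(x)\preceq L(d)-d$. The next lemma replaces the Banach-type lemma of [3,12], which is where (1.3) was needed.

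**Lemma 3.3.** *Let $L$ majorize $F$ with $L(a)\le a$. Assume* (ii), *or assume* (i) *with $a=b$. If $(x,d)$ is admissible, then $y=F'(x)^\star(-F(x))$ exists and $y\preceq a-d$.*

**Proof.** Since $d\le L(d)$, the sequence $L^k(d)$ increases and stays below $a$. As in [8, Lemma 4.4], the inequality $R\ge0$ gives by induction

$$L'(d)^k(L(d)-d)\le L^{k+1}(d)-L^k(d). \tag{3.2}$$

Hence $G'(x)^k(-F(x))\preceq L^{k+1}(d)-L^k(d)$. Under (i), we have $L^k(0)\le L^k(d)\le b$, so $L^k(d)\to b$. In either case Lemma 2.5 applies to the partial sums, all of which lie in $U(a-d)$. ∎

**Proof of Theorem 3.1.** Under (i) we have $L(b)=b$, and we replace $a$ by $b$ until the uniqueness argument. The induction follows [3,12].

The pair $(0,0)$ is admissible. Let $(x,d)$ be admissible, take $y$ from Lemma 3.3, and put $d^+=L(d)+L_0'(|x|)|y|$. From $y=G'(x)y-F(x)$ we get $y\preceq d^+-d$. Also,

$$d^+\le L(d)+L'(d)(a-d)\le L(a)\le a .$$

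By Lemma 2.4(b),

$$-F(x+y)=G(x+y)-G(x)-G'(x)y\preceq L(d+|y|)-L(d)-L'(|x|)|y|\le L(d^+)-d^+ .$$

So $(x+y,d^+)$ is admissible.

Thus every $(x_n,d_n)$ is defined and admissible, and $x_{n+1}-x_n\preceq d_{n+1}-d_n$. Since $d_{n+1}\ge L(d_n)$, we have $d_n\ge L^n(0)$, and so $d_n\to b$ under (i). Lemma 2.5 gives $x_n\to x^\star$, and (3.1) follows. Since $F'$ is continuous at $x^\star$, we have $F(x_n)=-F'(x_n)(x_{n+1}-x_n)\to0$. Hence $F(x^\star)=0$.

Finally, assume (i), and let $z\in U(p)$ be a zero, where $L^k(p)\to b$. Lemma 2.4(a) gives inductively

$$G^k(0)\preceq L^k(0),\qquad z-G^k(0)\preceq L^k(p)-L^k(0).$$

Therefore $z=\lim_kG^k(0)$. The same applies to $x^\star\in U(b)$, so $z=x^\star$. ∎

Both alternatives in Theorem 3.1 are exact.

**Theorem 3.4.** (a) *Let $L$ be a majorant on $[0,a]\subset\mathcal V$. The following are equivalent:*

- *for every convergence structure over $\mathcal V$ and every $F$ majorized by $L$, (NM) is well defined, stays in $U(a)$ and converges;*
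- *the iterates $L^k(0)$ stay in $[0,a]$ and converge.*

(b) *Let $\mathcal X$ contain a copy of $c_0$. Then there are a convergence structure on $\mathcal X$ and an operator $F$, majorized by some $L$ satisfying* (1.2) *and* (2.3), *such that (NM) diverges and $F$ has no zero in $U(a)$.*

**Proof.** (a) If $L^k(0)\to b\le a$, apply Theorem 3.1 on $[0,b]$.

Conversely, take $F=I-L$ in the monotone structure. Its iterates $x_n$ converge to some $b\in[0,a]$, and $L(b)=b$ by the argument above. In particular $L^k(0)\le b$. Put

$$Y=\{y\in[0,b]: y\le L(y),\ y\le L^k(0)\text{ for some }k\},$$

$$\Phi_j(y)=y+\sum_{k<j}L'(y)^k(L(y)-y).$$

For $y\in Y$, (3.2) gives $y\le\Phi_j(y)\le L^j(y)$. Moreover,

$$L(\Phi_j(y))\ge L(y)+L'(y)(\Phi_j(y)-y)=\Phi_{j+1}(y)\ge\Phi_j(y).$$

So the continuous map $\Phi_j$ preserves $Y$, and hence its closure $\overline Y$. Since $0\in Y$ and $x_{n+1}=\lim_j\Phi_j(x_n)$, all $x_n$ lie in $\overline Y$, and so does $b$. For each $y\in Y$ we have $0\le b-L^k(0)\le b-y$ for large $k$. Hence $L^k(0)\to b$.

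(b) Let $J:c_0\to\mathcal X$ be an isomorphic embedding with $\|J\|\le1$, and let $f_i$ be the images of the unit vectors. Extend the coordinate functionals to uniformly bounded $f_i^*\in\mathcal X^*$. Take

$$\mathcal V=\ell_\infty,\qquad \mathcal W=\{(J\xi,p):\xi\in c_0,\ 0\le\xi\le p\},\qquad a=(1,1,\dots).$$

With $\varphi(s)=\max(2s-1,0)^2$, put

$$L(p)=(1,\varphi(p_1),\varphi(p_2),\dots),\qquad G(x)=f_1+\sum_{i\ge1}\varphi(f_i^*(x))f_{i+1}.$$

Since $\varphi'$ is Lipschitz, nonnegative, increasing and convex, $L$ is a majorant satisfying (2.3). Also $L(a)=a$.

The sum defining $G$ is locally finite on the open set $\{x:\limsup_i|f_i^*(x)|<1/2\}$, which contains $J(c_0)$. So $G$ is $C^1$ there. Since $GJ=JL$ on $c_0$, $L$ majorizes $F=I-G$.

If $x_n=f_1+\dots+f_n$, then $-F(x_n)=f_{n+1}$ and $G'(x_n)f_{n+1}=0$. Hence $x_{n+1}=x_n+f_{n+1}$, and (NM) diverges. A zero $J\xi\in U(a)$ would satisfy $\xi=L(\xi)$, which forces $\xi=a\notin c_0$. ∎

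Under (i), let $\{t_n\}$ be the sequence (2.1) for $I-L$ in the monotone structure. By Theorem 3.1 and its proof, $t_n$ increases to $b$ and $t_n\le L(t_n)$. Put $e_n=b-t_n$ and $A_n=L'(t_n)$. Then

$$t_{n+1}=L(t_n)+A_n(t_{n+1}-t_n),\qquad e_{n+1}=A_ne_{n+1}+R(t_n,e_n). \tag{3.3}$$

Induction on $k$, using $R\ge0$, also gives

$$0\le A_n^ke_n\le b-L^k(t_n)\to0\qquad(k\to\infty). \tag{3.4}$$

**Proposition 3.5.** *Assume the hypotheses of Theorem 3.1 with* (i), *and assume* (2.3). *Then*

$$|x^\star-x_n|\le e_n, \tag{3.5}$$

*with equality for $F=I-L$. If $b\le\theta a$ with $0\le\theta<1$, then $e_n\le\theta^{2^n}(a-t_n)$.*

**Proof.** Suppose that $(x_n,t_n)$ is admissible. Comparing the two Neumann series term by term gives $x_{n+1}-x_n\preceq t_{n+1}-t_n$. By Lemma 2.4(b) and the monotonicity of $R$,

$$-F(x_{n+1})\preceq R(t_n,t_{n+1}-t_n)=L(t_{n+1})-t_{n+1}.$$

So $(x_{n+1},t_{n+1})$ is admissible. Summing the bounds on the steps gives (3.5).

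From $L(a)\le a$ we get $a-t_{n+1}\ge A_n(a-t_{n+1})+R(t_n,a-t_n)$. Suppose that $e_n\le\vartheta(a-t_n)$ with $0\le\vartheta\le1$, and put $u=e_{n+1}-\vartheta^2(a-t_{n+1})$. By (2.4) and (3.3), $u\le A_nu$. Hence $u\le A_n^ku\le A_n^ke_n\to0$, so $u\le0$. Induction from $\vartheta=\theta$ finishes the proof. ∎

Estimate (3.5) is Kantorovich's majorant principle [11] in this setting. The last bound is a vector form of the Gragg–Tapia estimate [10]; see [9] for related bounds on polynomial systems. When $L(a)\le\theta a$ and (2.3) holds, it replaces the bound $\theta^na$ of [3, Remark 3.2].

A center majorant also allows us to relax (1.2).

**Proposition 3.6.** *Let $L$ majorize $F$ and satisfy* (2.3), *and let $L_0$ be a center majorant. Do not assume* (1.2). *Suppose that $x_k$ is defined, $x_k\preceq r\le a$ and $-F(x_k)\preceq w$. Then*

$$\widetilde L(p)=w+L_0'(r)p+R(r,p)$$

*satisfies* (2.3) *and majorizes $F(x_k+\cdot)$ on $[0,a-r]$. So (NM) converges if $\widetilde L(\tilde a)\le\tilde a$ for some $\tilde a\in[0,a-r]$ and either* (ii) *holds or $\widetilde L$ satisfies* (i).

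**Proof.** We have $\widetilde L'(p)=L_0'(r)+L'(r+p)-L'(r)$ and $G'(x_k)\preceq L_0'(r)$. Condition (2.2) for $\widetilde L$ follows from (2.2) at $x_k+x$, from $|x_k+x|\le r+|x|$, and from (2.3). Now apply Theorem 3.1. ∎

## 4. (NM) and critical classes

In this section $\mathcal V=\mathbb R^N$ with the componentwise order, while $\mathcal X$ is arbitrary. We assume that $L$ majorizes $F$ and satisfies (1.2) and (2.3). Then (i) holds, and by Proposition 3.5 the worst-case error is exactly $e_n$.

A coordinate with $b_i=0$ vanishes in every $t_n$, and restricting $L$ to the other coordinates does not change this sequence. So we assume that all $b_i>0$. Superscripts denote subvectors and submatrices, $\rho$ is the spectral radius, and $\|\cdot\|$ is the maximum norm.

**Definition 4.1.** Let $A=L'(b)$, and draw an edge $i\to j$ when $A_{ij}>0$. A *class* is a strongly connected component of this graph. A class $S$ is *critical* if $\rho(A^{SS})=1$. Let $\kappa$ be the largest number of critical classes met by one directed path.

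Choose an integer $m\ge1$ and numbers $\gamma\in(0,1]$, $D\ge1$ with

$$L^m(0)\ge\gamma b,\qquad Ab\le Db,$$

and put

$$K=\frac{mD}{\gamma},\qquad q_k=2^{-2^{1-k}}\quad(k\ge1).$$

Such numbers always exist. For a polynomial with nonnegative coefficients, any $D\ge1$ that bounds the degree will do. Note that $q_1=1/2$ and $q_{k+1}^2=q_k$.

In the proofs we rescale the coordinates so that $b=\mathbf 1$. This changes none of these quantities.

Suppose that $B=A^{SS}$ is irreducible for an index set $S$; every $1\times1$ block counts as irreducible. Let $v$ be its Perron vector, normalized by $\min_iv_i=1$. Then

$$\rho(B)\le1,\qquad\text{so that}\qquad Bv\le v. \tag{4.1}$$

Otherwise, extending $v$ by zero, we would have $L(b-sv)\le b-sv$ for small $s>0$. This would give $L^k(0)\le b-sv$ for all $k$, contradicting $L^k(0)\to b$.

The following lemma is the main step. For $\varepsilon=0$ it is essentially the cone vector argument of [8]. The second term controls the error fed in by other coordinates.

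**Lemma 4.2.** *Let $b=\mathbf 1$. Let $S,T$ be disjoint index sets such that $B=A^{SS}$ is irreducible and $A_{ij}=0$ for $i\in S$, $j\notin S\cup T$. If $e_n^S\le\lambda v$ and $e_n^T\le\varepsilon\mathbf 1$, with $\lambda>0$ and $\varepsilon\ge0$, then*

$$e_{n+1}^S\le\Big(\frac\lambda2+\frac{K\varepsilon}{\lambda}\Big)v. \tag{4.2}$$

**Proof.** We always have $e_{n+1}^S\le e_n^S\le\mathbf 1\le v$. If $K\varepsilon\ge1/2$, the factor in (4.2) is at least $1$. Otherwise it increases with $\lambda$ on $[1,\infty)$. So we may assume $\lambda\le1$.

*Step 1: linearization below $t_n$.* For $0\le p\le t_n$, (3.3) gives $t_{n+1}\ge L(p)+L'(p)(t_{n+1}-p)$. Subtracting this from $b=L(b)$ and using (2.4), we get

$$e_{n+1}\le L'(p)e_{n+1}+\tfrac12\big(A-L'(p)\big)(b-p). \tag{4.3}$$

Choose $p^S=\max(\mathbf 1-\lambda v,0)$ and $p=t_n$ off $S$. Put $Q=L'(p)^{SS}$. In the rows $S$ of (4.3), the columns outside $S$ contribute at most $A^{ST}e_n^T\le D\varepsilon\mathbf 1$. Since $(b-p)^S\le\lambda v$ and $0\le(B-Q)v\le(I-Q)v$, we obtain

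$$(I-Q)\big(e_{n+1}^S-\tfrac\lambda2v\big)\le D\varepsilon\mathbf 1. \tag{4.4}$$

*Step 2: a comparison matrix.* Let $z$ equal $0$ on $S$ and $1$ elsewhere, and put $P=L'(z)^{SS}\le B$. Since $p\le(1-\lambda)b+\lambda z$, the convexity of $L'$ on $[z,b]$ gives

$$Q\le B-\lambda(B-P).$$

Let $g_k=(b-L^k(0))^S$, and let $z_k$ equal $L^k(0)$ on $S$ and $1$ elsewhere. Since $z_k\ge L^k(0)$ and $z_k\ge z$,

$$g_{k+1}\ge(L(b)-L(z_k))^S\ge Pg_k .$$

Therefore $P^k\mathbf 1\le g_k\le\mathbf 1$ for all $k$, and $P^m\mathbf 1\le(1-\gamma)\mathbf 1$. With $M=m/\gamma$, it follows that

$$h:=\sum_{k\ge0}P^k\mathbf 1\le M\mathbf 1\le Mv,\qquad Ph=h-\mathbf 1 .$$

*Step 3: the inverse of $I-Q$.* Put $w=(1-\lambda)Mv+\lambda h$, so that $h\le w\le Mv$. By (4.1) and Step 2,

$$Qw\le Bw-\lambda(B-P)h\le(1-\lambda)Mv+\lambda Ph=w-\lambda\mathbf 1 .$$

As $w$ is strictly positive, $\rho(Q)<1$. Hence $(I-Q)^{-1}\ge0$ and $(I-Q)^{-1}\mathbf 1\le Mv/\lambda$. Applying $(I-Q)^{-1}$ to (4.4) gives (4.2). ∎

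**Theorem 4.3.** *Let $L$ be a majorant on $[0,a]\subset\mathbb R^N$ satisfying* (1.2) *and* (2.3), *with all $b_i>0$. For every $F$ majorized by $L$ and every $n\ge0$,*

$$|x^\star-x_n|\le e_n\le\frac{5mD}{\gamma}\;2^{-n/2^{N-1}}\,b. \tag{4.5}$$

**Proof.** We construct distinct indices $i_1,\dots,i_N$ such that $e_{n,i_k}\le5Kq_k^n$ for all $n$.

Suppose that $T=\{i_1,\dots,i_k\}$ has been found, where $0\le k<N$. In the graph induced on the complement of $T$, choose a strongly connected component $S$ with no outgoing edge. Lemma 4.2 applies to $S$ and $T$. Choose $i_{k+1}\in S$ with $v_{i_{k+1}}=1$.

If $k=0$, the lemma with $\varepsilon=0$ gives $e_n^S\le2^{-n}v$.

If $k\ge1$, take $\varepsilon=5Kq_k^n$ and $\lambda=5Kq_{k+1}^n$. Since $q_{k+1}\ge2^{-1/2}>0.7$,

$$\frac\lambda2+\frac{K\varepsilon}\lambda=\frac72Kq_{k+1}^n\le5Kq_{k+1}^{n+1}.$$

Starting from $e_0^S\le5Kv$, induction on $n$ gives $e_n^S\le5Kq_{k+1}^nv$.

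In both cases $i_{k+1}$ has the required property. Since $q_k\le q_N$, (4.5) follows from (3.5). ∎

**Theorem 4.4.** *Let $L$ be as in Theorem 4.3.*

(a) *If $\kappa=0$, then $\|e_n\|=O(r^n)$ for every $r>0$.*

(b) *If $\kappa\ge1$, then $\|e_n\|=O(2^{-n/2^{\kappa-1}})$.*

(c) *If $\kappa\ge1$ and $L$ is $C^3$, there is $c>0$ with $\|e_n\|\ge c\,2^{-n/2^{\kappa-1}}$ for all $n$.*

**Proof.** Below, $c$ and $C$ denote positive constants independent of $n$. For a class $S$, let $T$ be the set of indices outside $S$ that are reachable from $S$. Put $\varepsilon_n=\|e_n^T\|$, with $\varepsilon_n=0$ if $T$ is empty. Let $\kappa(S)$ be the largest number of critical classes on a path starting in $S$.

*Upper bounds.* We prove (a) and (b) for $e_n^S$, with $\kappa(S)$ in place of $\kappa$, assuming them for the classes in $T$.

If $S$ is not critical, then $\rho(B)<1$ by (4.1). Taking $p=t_n$ in (4.3) gives

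$$(I-B)e_{n+1}^S\le\tfrac12(A-A_n)^{SS}e_n^S+D\varepsilon_n\mathbf 1 .$$

Thus $\|e_{n+1}^S\|\le o(1)\|e_n^S\|+C\varepsilon_n$, and every bound $O(r^n)$ for $\varepsilon_n$ passes to $e_n^S$.

If $S$ is critical and $\kappa(S)=1$, then $\varepsilon_n\le C8^{-n}$. Lemma 4.2 gives $e_n^S\le\sigma_n2^{-n}v$, where $\sigma_0=1$ and $\sigma_{n+1}=\sigma_n+2KC2^{-n}$. The sequence $\sigma_n$ is bounded.

If $S$ is critical and $\kappa(S)=k+1\ge2$, then $\varepsilon_n\le Cq_k^n$, and we may take $C\ge5K$. The computation in Theorem 4.3 gives $e_n^S\le Cq_{k+1}^nv$.

*Lower bound, first step.* We show that $\varepsilon_n\le C\|e_n^S\|^2$ for every critical class $S$. Since $t_n\le L(t_n)$ and $t_n+se_n\ge sb$,

$$e_n\ge L(b)-L(t_n)\ge\Big(\int_0^1L'(sb)\,ds\Big)e_n\ge cAe_n .$$

The last inequality holds entrywise for the matrices, by continuity at $s=1$. Hence

$$e_{n,j}\le Ce_{n,i}\quad\text{whenever $j$ is reachable from $i$.} \tag{4.6}$$

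On $[0,b]$ we have $0\le L'\le A$, so $L^S$ depends only on the variables in $S\cup T$. Taylor's formula and (4.6) give

$$e_n^S\ge(L(b)-L(t_n))^S\ge Be_n^S+A^{ST}e_n^T-C\|e_n^S\|^2\mathbf 1 .$$

Multiply by a strictly positive row vector $u$ with $uB=u$. This gives $uA^{ST}e_n^T\le C\|e_n^S\|^2$. Every index of $T$ equals, or is reachable from, some $j\in T$ with $(uA^{ST})_j>0$. So (4.6) yields the claim.

*Lower bound, second step.* We show that $\|e_n^S\|\ge c2^{-n}$ for every critical class $S$. By Definition 2.3 and (2.3), the entries of $L''$ are nonnegative and increasing on $[0,b]$. They are Lipschitz because $L$ is $C^3$. Thus, entrywise,

$$L''(t_n+se_n)\ge L''(sb)\quad\text{and}\quad L''(t_n+se_n)\ge(1-C\|e_n\|)L''(b).$$

With $\beta_n=\max\{c,\frac12-C\|e_n\|\}$, it follows that

$$R(t_n,e_n)=\int_0^1(1-s)L''(t_n+se_n)(e_n,e_n)\,ds\ge\beta_nL''(b)(e_n,e_n)\ge\beta_n(A-A_n)e_n .$$

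Let $\mu_n=\min_{i\in S}e_{n,i}/v_i$, so that $\mu_0>0$. Suppose $\mu_n>0$, and put $Q=A_n^{SS}$. By (3.4), $Q^ke_n^S\to0$, and hence $\rho(Q)<1$. From (3.3) and $Bv=v$,

$$(I-Q)e_{n+1}^S\ge\beta_n(B-Q)e_n^S\ge\beta_n\mu_n(I-Q)v .$$

Therefore $\mu_{n+1}\ge\beta_n\mu_n>0$. By (b), $\sum\|e_n\|<\infty$, so the products $\prod_{j<n}2\beta_j$ are bounded away from zero. This proves the claim.

Finally, choose critical classes $S_\kappa,\dots,S_1$, met in this order by one path. The two steps give $\|e_n^{S_1}\|\ge c2^{-n}$ and $\|e_n^{S_{k+1}}\|\ge c\|e_n^{S_k}\|^{1/2}$. This proves (c). ∎

**Remark 4.5.** (a) If $\kappa\ge1$, then $L'(a)^na\ge A^nb\not\to0$ for every $a$ satisfying (1.2). No such majorant is covered by [3,12].

(b) By Rothblum's index theorem [13], a positive $\kappa$ is the size of the largest Jordan block of $A$ at the eigenvalue $1$.

(c) The explicit bounds of [14] allow rounding and are exponential only in the nonlinear depth of the system, which may be much smaller than $N$. They involve its smallest coefficient. Bound (4.5) applies to (NM) without decomposition, allows nonpolynomial majorants, and depends only on $N,m,D,\gamma$.

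## 5. Application and special cases

**Application 5.1.** Let $\mathcal V=\mathbb R$ with $|x|=\|x\|$, let $F'(0)=I$, and let $\|F(0)\|\le\eta$ with $\eta>0$. On the closed ball of radius $a=1/\ell_0$, assume

$$\|F'(x)-F'(y)\|\le\ell\|x-y\|,\qquad\|F'(x)-I\|\le\ell_0\|x\|,\qquad0<\ell_0\le\ell .$$

Take $L(p)=\eta+\ell p^2/2$ and $L_0(p)=\eta+\ell_0p^2/2$. Theorem 3.1 on $[0,1/\ell]$ gives the full Kantorovich condition $\ell\eta\le1/2$, including the equality that (1.3) excludes.

Now let $\ell_0<\ell$. Argyros and Hilout [4] weakened the test of [3, Section 5] to

$$\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big)\eta\le4. \tag{5.1}$$

They use the sequence

$$s_0=0,\quad s_1=\eta,\quad s_2=\eta+\frac{\ell_0\eta^2}{2(1-\ell_0\eta)},\quad s_{n+1}=s_n+\frac{\ell(s_n-s_{n-1})^2}{2(1-\ell_0s_n)}\quad(n\ge2).$$

As long as $\ell_0s_n<1$, it satisfies $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ and $\|F(x_n)\|\le\frac\ell2(s_n-s_{n-1})^2$ for $n\ge1$. Under (5.1), $\ell_0s_n<1$ for all $n$. Indeed, let $\alpha\in(0,1)$ solve $2\ell_0\alpha^2=\ell(1-\alpha)$. Then (5.1) gives $\ell_0(s_{n+1}-s_n)\le(1-\alpha)(1-\ell_0s_n)$ for $n=1$, and this inequality propagates by induction.

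Put $\delta=\frac12(\ell-\ell_0)(s_2-s_1)^2$. From $x_3=G(x_2)+G'(x_2)(x_3-x_2)$ we get

$$\|x_3\|\le\eta+\tfrac12\ell_0s_2^2+\ell_0s_2(s_3-s_2)=s_3-\delta .$$

Hence $\|x_k\|\le s_k-\delta$ for $k\ge3$. Apply Proposition 3.6 with $r=s_k-\delta$, $w=\frac\ell2(s_k-s_{k-1})^2$ and $\tilde a=(1-\ell_0r)/\ell$. It shows that (NM) converges if, for some $k\ge3$,

$$\ell_0s_j<1\quad(j\le k),\qquad \ell(s_k-s_{k-1})\le1-\ell_0s_k+\ell_0\delta. \tag{5.2}$$

Under (5.1), the left side of the last inequality tends to $0$, while the right side exceeds $\ell_0\delta>0$. So (5.2) holds strictly for large $k$, and by continuity it persists for slightly larger $\eta$. Thus (5.2) is strictly weaker than (5.1) for every $\ell>\ell_0$.

This gain is small, and we do not determine the exact criterion for the pair $(L_0,L)$. For very large $\ell/\ell_0$, tests using $\ell_0$ alone, such as [7], remain preferable.

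**Example 5.2.** Let $0<\gamma\le1/4$. Let $g_i\in C[0,1]$ with $\|g_i\|\le1$, and let $\mathcal K_i$ be integral operators on $C[0,1]$ of norm at most $1$. No sign conditions are imposed. Consider the system of Chandrasekhar type

$$u_1=\tfrac12\big(g_1+u_1\mathcal K_1u_1\big),\qquad u_i=\gamma g_i+u_i\,\mathcal K_i\big((1-2\gamma)u_{i-1}+\gamma u_i\big)\quad(2\le i\le N).$$

In the structure of Example 2.2(a), it is majorized by

$$L_1(p)=\tfrac12(1+p_1^2),\qquad L_i(p)=\gamma+(1-2\gamma)p_{i-1}p_i+\gamma p_i^2 .$$

This is a variant of the slow system in [8, Section 7]. Here $a=b=\mathbf 1$, every index is a critical class, and $\kappa=N$, so (1.3) fails. Theorem 4.3 applies with $m=1$ and $D=2$. Hence (NM) converges, with error at most $10\gamma^{-1}q_N^n$ in each component.

If $g_i=1$ and $\mathcal K_i1=1$, the iterates are the constant functions $t_n$. Then $e_{n,1}=2^{-n}$, and the inequality $t_n\le L(t_n)$ reads

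$$\gamma e_{n,i}^2\ge(1-2\gamma)(1-e_{n,i})\,e_{n,i-1}\qquad(2\le i\le N).$$

For large $n$ this gives $(4\gamma e_{n,i})^2\ge4\gamma e_{n,i-1}$, and therefore

$$e_{n,N}\ge(4\gamma)^{2^{1-N}-1}\,q_N^n .$$

So the rate in (4.5) is optimal for every $N$, and $1/\gamma$ cannot be replaced by a smaller power valid for all $N$. For $N\ge2$, the classical Kantorovich hypothesis fails here in every equivalent norm, since it would force an error $O(2^{-n})$.

**Example 5.3.** Condition (2.3) cannot be omitted from Section 4. For $N=1$ and an integer $k\ge3$, the map $L(p)=p+(1-p)^k/k$ is a majorant on $[0,1]$ with $b=1$. Its errors are $e_n=(1-1/k)^n$, so the rate can be arbitrarily close to $1$.
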